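\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\allowdisplaybreaks

\begin{document}

\title{\bf A Short Convergence Proof for $k$-Step Adam}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In $k$-step Adam, $N$ workers take local adaptive steps and average their models once every $k$ iterations. \citet{zhao2022} bounded its convergence rate on smooth non-convex losses. The usual proofs of such bounds expand the loss along a step in which the momentum and the adaptive learning rate change together, and then estimate the resulting cross terms.\\

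\noindent We give a one-page proof in which these cross terms never arise. Each iteration is cut into two moves. The first is an exact stochastic gradient step with a learning rate fixed in advance. The second changes only the learning rate, and it is bounded in one line because the loss itself is Lipschitz. The proof has explicit constants and avoids an invalid independence claim in the original argument. The printed theorem has a misplaced radical and omits a lower bound on the second moment that its proof uses. We prove it with these two points corrected, and show by examples that both corrections are necessary.
\end{abstract}

\section{Introduction}

Periodic model averaging lowers the communication cost of distributed training. For stochastic gradient descent (SGD), it retains a linear speedup in the number of workers~\citep{stich2019,yu2019}. \citet{chen2020} carried this idea over to AMSGrad~\citep{reddi2018} by making the workers share one adaptive learning rate. \citet{zhao2022} then used the same design with Adam~\citep{kingma2015} to train very large advertising models. Their Theorem~1, the subject of this paper, allows the learning rate to move in both directions as long as its total variation is controlled.

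Later work has treated related algorithms. \citet{cheng2024} analyze a clipped local Adam on weakly convex losses. \citet{liu2026} handle decentralized and compressed communication for an update that uses the second moment of the previous iteration. We know of no later proof of the theorem of \citet{zhao2022} itself.

\vspace{0.05in}
\textbf{Challenges \& approaches.}
Two things separate $k$-step Adam from local SGD. First, the change of variables that removes momentum is exact only when the learning rate is constant. Second, at a merging step the learning rate depends on the gradient that it multiplies, so their product is biased. Both difficulties come from the change in the learning rate. We therefore perform that change as a move of its own, and compare the \emph{values} of the loss before and after it. The comparison holds on every sample path, so correlations play no role in it. What remains is the ordinary analysis of SGD with gradients evaluated at nearby points.

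\vspace{0.05in}
\textbf{Contributions.}
\begin{itemize}
\item We prove the convergence theorem for $k$-step Adam from one identity and two one-step inequalities. The proof covers every $k$, $N$, $T$ and $\beta_1\in[0,1)$, and allows different losses on different workers. It uses no auxiliary lemma.
\item We show that the two points at which our statement corrects the printed one are forced. Without either correction, the bound already fails in dimension one.
\end{itemize}

\section{Preliminaries}

This section records the two facts from calculus that we use, and compares the proof with its predecessors.

\subsection{Notation and Two Inequalities}

We write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^d$. Powers, quotients and inequalities of vectors are coordinate-wise. A bar denotes the average over workers, as in $\overline x_t=\frac1N\sum_i x_{t,i}$. For a positive diagonal matrix $H$, let $\langle u,w\rangle_H=\langle u,Hw\rangle$ and $\|u\|_H^2=\langle u,u\rangle_H$.

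Integrating $\nabla f$ along a segment gives
\begin{align}
f(x+u)-f(x)&\le \langle\nabla f(x),u\rangle+\tfrac L2\|u\|^2 &&\text{if $\nabla f$ is $L$-Lipschitz,}\label{eq:smooth}\\
f(x+u)-f(x)&\le G\|u\|_1 &&\text{if $\|\nabla f\|_\infty\le G$.}\label{eq:lip}
\end{align}

\subsection{Why Not the Existing Arguments?}

Let $H_t=\operatorname{diag}(v_t^{-1/2})$, where $v_t$ is the shared second moment in Algorithm~\ref{alg}. The standard argument~\citep{zhou2018,chen2019,chen2020,zhao2022} applies \eqref{eq:smooth} to a whole increment of
\[
\overline\theta_t=\overline x_t+\frac{\beta_1}{1-\beta_1}(\overline x_t-\overline x_{t-1}).
\]
The difference $H_t-H_{t-1}$ then enters both the linear and the quadratic term, and each needs an estimate. A third estimate is needed for the correlation between $H_t$ and the current gradient. (\citet{zhao2022} treat these two as independent, which fails in general when $k$ divides $t$.) Their proof ends with a further conversion of the local gradients into $\nabla f(\overline x_t)$.

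For AMSGrad on one worker, \citet{alacaoglu2020} give a simpler argument without $\overline\theta_t$. They sum the momentum recursion by parts against the preconditioned gradient. One must then bound the increments of that vector, and also the sum of the squared momentum steps, which takes a separate lemma. That lemma is a pathwise bound and does not yield the factor $1/N$ needed here. The proof of \citet{defossez2022} likewise concerns one worker and a different bound.

In our proof, the single line \eqref{eq:switch} replaces the linear, quadratic and correlation estimates. No sum of squared momentum steps occurs, and the descent inequality directly produces the quantity in the theorem.

Several ingredients are borrowed. The sequence $\overline\theta_t$ comes from the analysis of the heavy-ball method~\citep{ghadimi2015,yang2016}, and our $z_t$ below is $\overline\theta_{t+1}$. Viewing the workers as perturbations of a virtual iterate follows \citet{mania2017} and \citet{stich2019}. The drift bound and the completion of the square are as in \citet{yu2019}. Replacing $H_t$ by $H_{t-1}$ inside an inner product, at an $\ell_1$ cost, appears in \citet{zhou2018}. What we add is the intermediate point $y_t$, which lets this replacement be made once, inside the argument of $f$, before any expansion.

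\section{$k$-Step Model Merging}

Algorithm~\ref{alg} is the method of \citet{zhao2022} for minimizing $f=\frac1N\sum_{i=1}^N f_i$ on $\mathbb R^d$. The first moments stay local. The models and the shared second moment $v_t$ are refreshed at multiples of $k$.

\begin{algorithm}[ht]
\caption{$k$-step Adam}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $x_1\in\mathbb R^d$; $\alpha,\epsilon>0$; $\beta_1,\beta_2\in[0,1)$
\STATE Set $x_{1,i}=x_1$, $m_{0,i}=0$ and $v_{0,i}=v_0=\epsilon\mathbf 1$ for all $i$
\FOR{$t=1,\dots,T$, on all workers $i$ in parallel}
\STATE Draw a stochastic gradient $g_{t,i}$ of $f_i$ at $x_{t,i}$
\STATE $m_{t,i}=\beta_1m_{t-1,i}+(1-\beta_1)g_{t,i}$ \ and \ $v_{t,i}=\beta_2v_{t-1,i}+(1-\beta_2)g_{t,i}^2$
\IF{$k$ divides $t$}
\STATE $v_t=\frac1N\sum_j v_{t,j}$ \ and \ $x_{t+1,i}=\frac1N\sum_j\big(x_{t,j}-\alpha m_{t,j}/\sqrt{v_t}\big)$
\ELSE
\STATE $v_t=v_{t-1}$ \ and \ $x_{t+1,i}=x_{t,i}-\alpha m_{t,i}/\sqrt{v_t}$
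\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\mathcal F_t$ be the history through iteration $t$, and put $\delta_t=\|v_t^{-1/2}-v_{t-1}^{-1/2}\|_1$. We assume the following.

\vspace{0.05in}
\textbf{A1:} Each $\nabla f_i$ is $L$-Lipschitz, and $\Delta=f(x_1)-\inf f$ is finite.

\textbf{A2:} Given $\mathcal F_{t-1}$, the vectors $g_{t,1},\dots,g_{t,N}$ are independent with means $\nabla f_i(x_{t,i})$. The gradients satisfy $\|g_{t,i}\|_\infty\le G$ and $\|\nabla f\|_\infty\le G$, and $\E[(g_{t,i})_j^2]\le\sigma^2$ for each coordinate $j$.

\textbf{A3:} $v_t\ge\epsilon\mathbf 1$ for all $t$, and $\E\sum_{t=1}^T\delta_t\le MdT^\gamma$, where $M>0$ and $0\le\gamma\le1/2$.
\vspace{0.05in}

These are the assumptions of \citet{zhao2022}, with the conventions of their proof written out. That proof uses a common starting point, a finite $\Delta$, independent noise across workers, the bound on $\nabla f$ at auxiliary points, and the floor $v_t\ge\epsilon\mathbf 1$. The bound on $\nabla f$ is automatic if the stochastic gradients are bounded at every query point, and the remark after our proof removes it in any case. The floor cannot be removed (Section~\ref{sec:floor}).

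\begin{theorem}\label{thm}
Assume \textbf{A1--A3}, and let $\kappa=2(k-1)+\frac1{1-\beta_1}$. For every $0<\alpha\le\sqrt\epsilon/L$,
\begin{equation}\label{eq:main}
S_T:=\frac1T\sum_{t=1}^T\E\left\|\frac{\nabla f(\overline x_t)}{v_t^{1/4}}\right\|^2
\le\frac{4\Delta}{\alpha T}+\frac{4L\sigma^2d\,\alpha}{\epsilon N}+\frac{4G^2Md}{(1-\beta_1)T^{1-\gamma}}+\frac{8L^2G^2d\,\kappa^2\alpha^2}{\epsilon^{3/2}}.
\end{equation}
In particular, for $\alpha=\min\big(\frac{\sqrt N}{\sqrt{Td}},\frac{\sqrt\epsilon}{4L}\big)$,
\begin{equation}\label{eq:rate}
S_T\le O\Big(\frac{\sqrt d}{\sqrt{TN}}\Big)+O\Big(\frac d{T^{1-\gamma}}\Big)+O\Big(\frac{Nk^2}T\Big),
\end{equation}
with constants depending only on $L,G,\sigma,M,\epsilon,\beta_1$ and $\Delta$.
\end{theorem}

The bound of \citet{zhao2022} has an additional term $O(\sqrt dN/T^{1.5-\gamma})$, which we do not need. Its first term is printed as $\sqrt d/(\sqrt T\,N)$. This is a misprint: their proof arrives at $\sqrt d/\sqrt{TN}$, and the printed version is false (Section~\ref{sec:radical}).

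Since $v_t\le\max(\epsilon,G^2)\mathbf 1$, the weights in $S_T$ can be dropped at the cost of a constant factor. Substituting a bound on $k$ into \eqref{eq:rate} then gives the following.

\begin{corollary}\label{cor}
In the setting of \eqref{eq:rate}, if $k=O(T^{1/4}d^{1/4}/N^{3/4})$, then
\[
\frac1T\sum_{t=1}^T\E\|\nabla f(\overline x_t)\|^2\le O\Big(\frac{\sqrt d}{\sqrt{TN}}+\frac d{T^{1-\gamma}}\Big).
\]
\end{corollary}

\noindent\textbf{Discussion.}
The first term dominates when $dN=O(T^{1-2\gamma})$, and the speedup is then linear in $N$. The proof of Theorem~\ref{thm} never uses the formula for $v_t$. It needs only that $v_t$ is shared, $\mathcal F_t$-measurable and satisfies \textbf{A3}. It therefore also applies when the floor is enforced by clipping or by adding $\epsilon$. It applies to the local AMSGrad of \citet{chen2020} as well, where monotonicity gives \textbf{A3} with $\gamma=0$ and $M=\epsilon^{-1/2}$.

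\vspace{0.15in}
\noindent\textbf{Proof of Theorem~\ref{thm}:}
Put $\overline x_0=x_1$. For the analysis only, define $m_{T+1,i}$ using the exact gradients $g_{T+1,i}=\nabla f_i(x_{T+1,i})$. Merging preserves the mean, so $\overline x_{t+1}=\overline x_t-\alpha H_t\overline m_t$ for $0\le t\le T$, where $H_t=\operatorname{diag}(v_t^{-1/2})\preceq\epsilon^{-1/2}I$. With $\eta=\alpha/(1-\beta_1)$, look ahead from $\overline x_t$ using the old and the new learning rate:
\[
y_t=\overline x_t-\eta H_{t-1}\overline m_t,\qquad z_t=\overline x_t-\eta H_t\overline m_t .
\]
The momentum recursion says that $\alpha\overline m_t+\eta\overline m_{t+1}=\eta\overline m_t+\alpha\overline g_{t+1}$. Hence
\begin{equation}\label{eq:sgd}
y_{t+1}=z_t-\alpha H_t\overline g_{t+1}.
\end{equation}
We follow $f$ along the path $x_1=z_0\to y_1\to z_1\to\dots\to z_T\to y_{T+1}$.

\vspace{0.05in}
\emph{From $y_t$ to $z_t$.} Since $\|m_{t,i}\|_\infty\le G$, inequality \eqref{eq:lip} gives
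\begin{equation}\label{eq:switch}
f(z_t)-f(y_t)\le G\|z_t-y_t\|_1\le\eta G^2\delta_t .
\end{equation}

\emph{From $z_t$ to $y_{t+1}$.} Each $H_sm_{s,i}$ has norm at most $R=G\sqrt{d/\epsilon}$. So $z_t$ is within $\eta R$ of both $\overline x_t$ and $\overline x_{t+1}$. Moreover, $x_{t+1,i}$ and $\overline x_{t+1}$ are each at most $k-1$ steps of length at most $\alpha R$ from the last common model. Thus $\overline x_t$ and all the $x_{t+1,i}$ lie within $\rho=\kappa\alpha R$ of $z_t$. By \textbf{A1}, the $\mathcal F_t$-measurable vectors
\[
p=\nabla f(z_t),\qquad a=\nabla f(\overline x_t),\qquad b=\E[\overline g_{t+1}\mid\mathcal F_t]=\frac1N\sum_{i=1}^N\nabla f_i(x_{t+1,i})
\]
satisfy $\|p-a\|\le L\rho$ and $\|p-b\|\le L\rho$. By \textbf{A2}, $\E\|\overline g_{t+1}-b\|^2\le d\sigma^2/N$. Apply \eqref{eq:smooth} to \eqref{eq:sgd} and condition on $\mathcal F_t$, which fixes $H_t$. Since $L\alpha H_t\preceq I$, we get, with $\nu=L\alpha^2d\sigma^2/(2\epsilon N)$,
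\begin{align}
\E[f(y_{t+1})-f(z_t)]
&\le\alpha\,\E\big[-\langle p,b\rangle_{H_t}+\tfrac12\|b\|_{H_t}^2\big]+\nu\notag\\
&=\frac\alpha2\,\E\big[\|p-b\|_{H_t}^2-\|p\|_{H_t}^2\big]+\nu\notag\\
&\le-\frac\alpha4\,\E\|\nabla f(\overline x_t)\|_{H_t}^2+\frac{\alpha L^2\rho^2}{\sqrt\epsilon}+\nu .\label{eq:descent}
\end{align}
The last line uses $\|a\|_{H_t}^2\le2\|p\|_{H_t}^2+2\|p-a\|_{H_t}^2$.

\vspace{0.05in}
\emph{Summation.} Add \eqref{eq:switch} for $1\le t\le T$ and \eqref{eq:descent} for $0\le t\le T$. The left sides telescope to $\E f(y_{T+1})-f(x_1)\ge-\Delta$, so
\[
\frac{\alpha T}4S_T\le\Delta+\eta G^2MdT^\gamma+(T+1)\Big(\frac{\alpha L^2\rho^2}{\sqrt\epsilon}+\nu\Big).
\]
As $T+1\le2T$, this proves \eqref{eq:main}. For \eqref{eq:rate}, substitute $1/\alpha\le\sqrt{Td/N}+4L/\sqrt\epsilon$, $\alpha\le\sqrt{N/(Td)}$ and $\kappa\le2k/(1-\beta_1)$, and use $1/T\le Nk^2/T$.\hfill$\square$

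\vspace{0.15in}
\noindent\textbf{Remark (gradients bounded only along the run).}
Suppose that $\|\nabla f\|_\infty\le G$ is deleted from \textbf{A2}. Only the first inequality in \eqref{eq:switch} is affected. The same distance estimates give $\|z_t-x_{t,i}\|\le\rho$. So $\nabla f(z_t)$ is within $L\rho$ of $\E[\overline g_t\mid\mathcal F_{t-1}]$, whose coordinates are bounded by $G$. Let $u=z_t-y_t$, so that $\|u\|_\infty\le\eta G/\sqrt\epsilon$. Smoothness, Young's inequality and $L\le\sqrt\epsilon/\alpha$ give
\begin{align*}
f(z_t)-f(y_t)&\le G\|u\|_1+L\rho\|u\|+\frac L2\|u\|^2\\
&\le G\|u\|_1+\frac{\sqrt\epsilon}{\alpha}\|u\|^2+\frac{\alpha L^2\rho^2}{2\sqrt\epsilon}
\le\frac{2G}{1-\beta_1}\|u\|_1+\frac{\alpha L^2\rho^2}{2\sqrt\epsilon}.
\end{align*}
Thus \eqref{eq:main} holds with its third term multiplied by $2/(1-\beta_1)$ and its fourth by $5/4$. The rate \eqref{eq:rate} is unchanged.

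\section{Evaluation on Two Examples}

This section is independent of the proof above. It answers two questions about the printed statement:
\begin{itemize}
\item Can the first term of \eqref{eq:rate} be $\sqrt d/(\sqrt T\,N)$?
\item Can the floor $v_t\ge\epsilon\mathbf 1$ be dropped?
\end{itemize}

\noindent\textbf{Setup.}
Take $d=1$, $\epsilon=1$, $\beta_1=0$, any fixed $\beta_2\in[0,1)$, and the step size of \eqref{eq:rate}. Every $f_i$ is the Huber loss $f$, with $f(0)=0$ and $f'(x)=\max(-1,\min(x,1))$. A \emph{sign gradient} at $x$ equals $\pm1$ with probabilities $(1\pm f'(x))/2$. Sign gradients, drawn independently across workers, satisfy \textbf{A1} and \textbf{A2} with $L=G=\sigma=1$.

\subsection{The Leading Term}\label{sec:radical}

Let $N\ge3$, $k=1$, $T=N^4$ and $x_1=2$, so that $\alpha=N^{-3/2}$. Use sign gradients throughout. Then $v_t=1$ for all $t$, and \textbf{A3} holds with $\gamma=0$ and $M=1$. While the common model is at least $1$, every gradient equals $1$ and the model decreases by $\alpha$. This lasts for at least $1/\alpha$ iterations, so
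\[
S_T\ge\frac1{\alpha T}=N^{-5/2}.
\]
The printed bound, including its additional term, would be $O(N^{-3})$.

\subsection{The Floor on the Second Moment}\label{sec:floor}

Let $N=1$, $T=k^4$ and $x_1=0$, with $k$ large, so that $\alpha=k^{-2}$. The stochastic gradient is $0$ for $t<k$. At $t=k$ it is $\pm s$ with equal probabilities, where $s\in(0,1]$ solves $\beta_2^k+(1-\beta_2)s^2=k^{-4}$. For $t>k$ it is a sign gradient. Both \textbf{A1} and \textbf{A2} hold.

The weight $v_t^{-1/2}$ jumps from $1$ to $k^2$ at $t=k$. After that it is non-increasing and at least $1$. Hence $\sum_t\delta_t\le2\sqrt T$, which is the variation bound of \textbf{A3} with $\gamma=1/2$ and $M=2$.

For $k<t<2k$ the weight is $k^2$, and every step has length exactly $1$. Of any two consecutive iterates in this range, one therefore has $|f'|\ge1/2$. It follows that
\[
S_T\ge\frac1{k^4}\cdot\frac{k^2}4\left\lfloor\frac{k-1}2\right\rfloor=\Omega(1/k).
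\]
Both \eqref{eq:rate} and the printed bound would be $O(1/k^2)$.

\subsection{Discussion}

Both questions have a negative answer. In each example the parameters $L,G,\sigma,M,\epsilon,\beta_1,\beta_2,\Delta$ are fixed, so no choice of the hidden constants rescues the bound. The second example also shows that initializing the second moment at $\epsilon\mathbf 1$ does not supply the floor. The floor has to be assumed or enforced.

\section{Conclusion}

At suitable look-ahead points, $k$-step Adam alternates between a preconditioned SGD step and a change of learning rate. Smoothness controls the first move, and Lipschitz continuity of the loss controls the second. Adding the two inequalities proves the convergence theorem of \citet{zhao2022} under the assumptions that their proof uses, with no independence between the second moment and the current gradient.

\begin{thebibliography}{99}

\bibitem[Alacaoglu et~al.(2020)]{alacaoglu2020}
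A.~Alacaoglu, Y.~Malitsky, P.~Mertikopoulos, and V.~Cevher.
A new regret analysis for Adam-type algorithms.
In \emph{ICML}, 2020. arXiv:2003.09729.

\bibitem[Chen et~al.(2019)]{chen2019}
X.~Chen, S.~Liu, R.~Sun, and M.~Hong.
On the convergence of a class of Adam-type algorithms for non-convex optimization.
In \emph{ICLR}, 2019. arXiv:1808.02941.

\bibitem[Chen et~al.(2020)]{chen2020}
X.~Chen, X.~Li, and P.~Li.
Toward communication efficient adaptive gradient method.
In \emph{ACM-IMS Foundations of Data Science Conference}, 2020. arXiv:2109.05109.

\bibitem[Cheng and Glasgow(2024)]{cheng2024}
Z.~Cheng and M.~Glasgow.
Convergence of distributed adaptive optimization with local updates.
arXiv:2409.13155, 2024.

\bibitem[D\'efossez et~al.(2022)]{defossez2022}
A.~D\'efossez, L.~Bottou, F.~Bach, and N.~Usunier.
A simple convergence proof of Adam and Adagrad.
\emph{Transactions on Machine Learning Research}, 2022. arXiv:2003.02395.

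\bibitem[Ghadimi et~al.(2015)]{ghadimi2015}
E.~Ghadimi, H.~R. Feyzmahdavian, and M.~Johansson.
Global convergence of the heavy-ball method for convex optimization.
In \emph{European Control Conference}, 2015.

\bibitem[Kingma and Ba(2015)]{kingma2015}
D.~P. Kingma and J.~Ba.
Adam: A method for stochastic optimization.
In \emph{ICLR}, 2015.

\bibitem[Liu et~al.(2026)]{liu2026}
W.~Liu, A.~Panda, U.~Pandey, H.~Cook, G.~M. Slota, N.~Wang, J.~Chen, and Y.~Xu.
LoDAdaC: a unified local training-based decentralized framework with adaptive gradients and compressed communication.
\emph{Transactions on Machine Learning Research}, 2026. arXiv:2604.09970.

\bibitem[Mania et~al.(2017)]{mania2017}
H.~Mania, X.~Pan, D.~Papailiopoulos, B.~Recht, K.~Ramchandran, and M.~I. Jordan.
Perturbed iterate analysis for asynchronous stochastic optimization.
\emph{SIAM Journal on Optimization}, 27(4), 2017. arXiv:1507.06970.

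\bibitem[Reddi et~al.(2018)]{reddi2018}
S.~J. Reddi, S.~Kale, and S.~Kumar.
On the convergence of Adam and beyond.
In \emph{ICLR}, 2018. arXiv:1904.09237.

\bibitem[Stich(2019)]{stich2019}
S.~U. Stich.
Local SGD converges fast and communicates little.
In \emph{ICLR}, 2019. arXiv:1805.09767.

\bibitem[Yang et~al.(2016)]{yang2016}
T.~Yang, Q.~Lin, and Z.~Li.
Unified convergence analysis of stochastic momentum methods for convex and non-convex optimization.
arXiv:1604.03257, 2016.

\bibitem[Yu et~al.(2019)]{yu2019}
H.~Yu, S.~Yang, and S.~Zhu.
Parallel restarted SGD with faster convergence and less communication: Demystifying why model averaging works for deep learning.
In \emph{AAAI}, 2019.

\bibitem[Zhao et~al.(2022)]{zhao2022}
W.~Zhao, X.~Jiao, M.~Hu, X.~Li, X.~Zhang, and P.~Li.
Communication-efficient terabyte-scale model training framework for online advertising.
arXiv:2201.05500, 2022.

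\bibitem[Zhou et~al.(2018)]{zhou2018}
D.~Zhou, J.~Chen, Y.~Cao, Z.~Yang, and Q.~Gu.
On the convergence of adaptive gradient methods for nonconvex optimization.
arXiv:1808.05671, 2018. Revised version in \emph{Transactions on Machine Learning Research}, 2024.

\end{thebibliography}

\end{document}
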